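# Honest Inference on a Distribution Function from Ranked Set Samples with Unverified Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact confidence regions for a continuous c.d.f. $F$ from ranked set samples usually presuppose perfect ranking. We ask how accurate a region can be when the ranking happens to be good, if it must keep its level under *every* ranking rule. The set size $k$ is fixed, one rule is applied to all sets regardless of the rank to be measured, and each stratum is empty or has size proportional to $n$.

Perfectly ranked data identify $F$ if and only if ranks $1$ and $k$ are both sampled. In that case we find asymptotically optimal one-sided bounds for $F(x)\in(0,1)$, with rate $n^{-1/2}$ and sharp constant. If some stratum is empty, the constant comes from an isotonic regression of the likelihood weights. In balanced designs with perfect ranking, the optimal bounds are asymptotically no worse than the usual exact bounds, and strictly better on at least one side.

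Bands behave differently. Let $\ell$ and $m$ be the smallest and largest unsampled rank, $1<\ell\le m<k$, and let sets be misranked with probability at most $\varepsilon$. Then the minimax distance between $F$ and an upper confidence band has order
$$n^{-\ell/(2\ell+m-1)}+\varepsilon^{\ell/(\ell+m)} .$$
One explicit band attains this order for all $\varepsilon$.

## I. The Setting

Rankings made without measurement can be wrong, and the unmeasured units are usually not available to check them.

Let $Y_1<\dots<Y_k$ be the order statistics of $k\ge2$ independent variables with continuous c.d.f. $F$. A *ranking rule* $Q$ is a Markov kernel which draws a permutation $\sigma$, given $(Y_1,\dots,Y_k)$. The unit $Y_{\sigma(r)}$ receives judged rank $r$. Put
$$F_r(x):=\mathbb P(Y_{\sigma(r)}\le x),\qquad e(F,Q):=\mathbb P(\sigma\ne\mathrm{id}).$$
This covers ranking by any concomitant variable, as in Dell and Clutter (1972). Under perfect ranking $F_r=B_r(F)$, where $B_r$ is the c.d.f. of $\mathrm{Beta}(r,k+1-r)$, with density $\beta_r$.

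We observe independent variables $X_i\sim F_{R_i}$, $1\le i\le n$, with fixed ranks $R_i$. Thus the rule is the same in all sets and does not depend on $R_i$. Stratum $r$ has size $N_r$ and empirical c.d.f. $\widehat F_r$. The set $\mathcal R:=\{r:N_r>0\}$ is fixed, and $N_r/n\to\pi_r>0$ for $r\in\mathcal R$.

Fix $\alpha\in(0,1/2)$ and let $z_\alpha:=\Phi^{-1}(1-\alpha)$. A confidence region is *honest* if its coverage probability is at least $1-\alpha$ for all pairs $(F,Q)$.

**Earlier work.** Dümbgen and Zamanzade (2020) compare three estimators under perfect ranking: the stratified estimator $\widehat F^{\rm S}$ of Stokes and Sager (1988), a moment estimator $\widehat F^{\rm M}$, and a likelihood estimator $\widehat F^{\rm L}$. With
$$K(s,t):=\min(s,t)-st,\qquad w_r:=\frac{\beta_r}{B_r(1-B_r)},\qquad v_r:=\frac{B_r(1-B_r)}{\pi_r},$$
the asymptotic variances of the first and last, as functions of $t=F(x)$, are
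$$K^{\rm S}=k^{-2}\sum_r v_r,\qquad K^{\rm L}=1\Big/\sum_{r}\pi_r\beta_rw_r .$$
In balanced designs $K^{\rm M}=K^{\rm S}$. The estimators $\widehat F^{\rm M}$ and $\widehat F^{\rm L}$ tolerate empty strata and yield bands of width $O(n^{-1/2})$ if $\pi_1,\pi_k>0$. Their calibration, however, assumes perfect ranking. By contrast, $\widehat F^{\rm S}$ is unbiased under any rule (Presnell and Bohn 1999), but needs all strata.

For imperfect rankings, Frey and Ozturk (2011) found inequality constraints on the $F_r$ and used them for point estimation. Frey and Zhang (2021) proposed approximate robust intervals for balanced designs.

**The question.** Can well-ranked data themselves justify the use of their ranks, and how much accuracy is lost by not taking the ranks on trust? Under perfect ranking, the best honest regions turn out to have the following accuracy.

| Sampled ranks | Pointwise bounds | Bands |
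|---|---|---|
| $1$ or $k$ missing | one side does not converge | one side does not converge |
| $1$ and $k$, but not all | $n^{-1/2}$ | between $n^{-2/(k+2)}$ and $n^{-2/5}$, depending on the missing ranks |
| all | $n^{-1/2}$, improving on $\widehat F^{\rm S}$ | $n^{-1/2}$ |

That one-sided restrictions on nuisance parameters can shorten confidence intervals is known for Gaussian models; see Cai and Low (2004), Armstrong and Kolesár (2018) and Ketz and McCloskey (2021). Section III uses their convex duality. The task here is to find out which perturbations a ranking rule can actually produce. All longer proofs are in the appendix.

## II. Estimation with One-Sided Bias

**Basic facts.** For any $(F,Q)$,
$$\sum_{r=1}^kF_r=kF,\qquad |F_r-B_r(F)|\le e(F,Q),\tag{1}$$
$$\sum_{r=1}^k c_rF_r\le\sum_{r=1}^k c_rB_r(F)\quad\text{whenever } c_1\ge\dots\ge c_k.\tag{2}$$
Inequality (2) is the constraint of Frey and Ozturk (2011). It follows from the rearrangement inequality $\sum_rc_r1_{[Y_{\sigma(r)}\le x]}\le\sum_rc_r1_{[Y_r\le x]}$.

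**Theorem 1** (Identifiability). *Say that $(G,Q)$ mimics $F$ if its stratum c.d.f.s satisfy $G_r=B_r(F)$ for all $r\in\mathcal R$.*

*(a) If $1,k\in\mathcal R$ and $(G,Q)$ mimics $F$, then $G=F$.*

*(b) Let $0<F(x)<1$. If $k\notin\mathcal R$, some pair with $G(x)>F(x)$ mimics $F$. If $1\notin\mathcal R$, some pair with $G(x)<F(x)$ does.*

In case (b), an honest bound must cover $G(x)$ with probability at least $1-\alpha$, so it cannot converge to $F(x)$. **From now on we assume that $1,k\in\mathcal R$.**

**Weight systems.** To first order, the errors of $\widehat F^{\rm S},\widehat F^{\rm M},\widehat F^{\rm L}$ equal $\sum_rc_r(\widehat F_r(x)-B_r(t))$ with $c_r$ proportional to $1$, $\pi_r$ and $\pi_rw_r(t)$, respectively. In view of (2), lower bounds call for non-increasing weights. We also admit correction terms from other points.

A *weight system at* $t\in(0,1)$ is a finite list $\mathbf c=(s_j,c^j)_{j=0}^J$ with $s_0=t$ and $s_j\in(0,1)$. The vectors $c^j\in\mathbb R^k$ are non-increasing, vanish outside $\mathcal R$, and satisfy
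$$\sum_rc^0_r\beta_r(t)=1,\qquad \sum_rc_r^j\beta_r(s_j)=0\quad(j\ge1).$$
Let $|\mathbf c|:=\sum_{j,r}|c^j_r|$. For $x_0=x$ and arbitrary real numbers $x_1,\dots,x_J$ define
$$T:=t+\sum_{j=0}^J\sum_{r\in\mathcal R}c^j_r\big(\widehat F_r(x_j)-B_r(s_j)\big).\tag{3}$$
One should think of $s_j$ as a guess for $F(x_j)$. Neither wrong guesses nor wrong rankings can bias $T$ upwards.

**Lemma 1.** *For all $(F,Q)$, $\mathbb E T\le F(x)$. Under perfect ranking,*
$$F(x)-\mathbb ET\le C_k|\mathbf c|\max_j(F(x_j)-s_j)^2 .$$

*Proof.* Let $\Gamma_j:=\sum_rc^j_rB_r$. Then $\Gamma_j'(p)=k\,\mathbb E\,c^j_{1+Y}$ with $Y\sim\mathrm{Bin}(k-1,p)$, so $\Gamma_j$ is concave. By (2),
$$\mathbb ET\le t+\sum_j\big[\Gamma_j(F(x_j))-\Gamma_j(s_j)\big]\le t+\sum_j\Gamma_j'(s_j)(F(x_j)-s_j)=F(x).$$
Under perfect ranking the first inequality is an equality, and Taylor's formula bounds the gap in the second. ∎

With perfect ranking and correct guesses, $n\operatorname{Var}(T)$ tends to
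$$V(\mathbf c):=\sum_{r\in\mathcal R}\pi_r^{-1}\sum_{i,j}c^i_rc^j_r\,K\big(B_r(s_i),B_r(s_j)\big).$$
Let $K^{\rm lo}(t)$ be the infimum of $V$ over all weight systems at $t$, and $K_0^{\rm lo}(t)$ the infimum over those with $J=0$. Define $K^{\rm up}$ and $K_0^{\rm up}$ in the same way with non-decreasing vectors. The reflection $(X,r)\mapsto(-X,k+1-r)$ turns statements about lower bounds into statements about upper bounds.

## III. Asymptotics

The first result shows that no honest procedure does better than the statistics (3).

**Theorem 2** (Optimal honest bounds). *Fix $x\in\mathbb R$. The following limits refer to perfect ranking and any continuous $F$ with $t:=F(x)\in(0,1)$. One has $0<K^{\rm lo}(t)<\infty$.*

*(a) Any honest lower confidence bounds $a_n$ for $F(x)$ satisfy*
$$\limsup_{n\to\infty}\mathbb P\big(\sqrt n(t-a_n)\le z\big)\le\Phi\Big(z\big/\sqrt{K^{\rm lo}(t)}-z_\alpha\Big)\quad\text{for all } z>0 .$$

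*(b) There are lower bounds $a_n$, honest for every $n$ and not depending on $F$, such that*
$$\sqrt n(t-a_n)\to_{\mathcal L}\sqrt{K^{\rm lo}(t)}\,(Z+z_\alpha),\qquad Z\sim\mathcal N(0,1).$$

The bounds in (b) use a pilot sample and a Berry–Esseen correction. They show what is attainable and are not tuned for moderate $n$.

**Theorem 3** (Asymptotic relative efficiencies). *Fix $t\in(0,1)$. Let $\ell$ be the smallest unsampled rank, with $\ell:=k+1$ if there is none.*

*(a) Fit a non-increasing sequence to $(\pi_rw_r(t))_{r<\ell}$ by least squares with weights $v_r(t)$. With $I$ running through its blocks of constancy,*
$$\frac1{K_0^{\rm lo}(t)}=\sum_I\frac{\big(\sum_{r\in I}\beta_r(t)\big)^2}{\sum_{r\in I}v_r(t)} .\tag{4}$$

*(b) If some stratum is empty, then $K^{\rm lo}(t)=K^{\rm lo}_0(t)$.*

*(c) If no stratum is empty, then $K^{\rm lo}(t)\le K^{\rm S}(t)$ and $K^{\rm up}(t)\le K^{\rm S}(t)$, and at least one inequality is strict.*

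Formula (4) says that one should stratify within blocks and weight the blocks by their information. If all ranks are sampled, a single block gives $K^{\rm S}$ and singleton blocks give $K^{\rm L}$. If some stratum is empty, all strata above it are asymptotically useless for lower bounds.

**Balanced designs.** The exact bounds of Dümbgen and Zamanzade (2020, Section 3) satisfy the limit in Theorem 2(b) with $K^{\rm M}$ in place of $K^{\rm lo}$. In balanced designs $K^{\rm M}=K^{\rm S}$. Hence the assumption of perfect ranking behind these bounds can be dropped without asymptotic loss, and with a strict gain on at least one side.

In unbalanced designs the gain over stratification is unbounded for $k\ge3$. Indeed, $K^{\rm lo}\le1/(\pi_1\beta_1w_1)$, whereas $K^{\rm S}\to\infty$ as $\pi_2\to0$.

**The case $k=2$.** The appendix shows that
$$K^{\rm lo}(t)=K^{\rm S}(t)\iff 2\pi_2(1-t)\ge\pi_1(1+t).\tag{5}$$
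For $\pi_1=\pi_2$, both bounds are therefore strictly improved if $1/3<t<2/3$. At $t=1/2$ one has $K^{\rm L}=K^{\rm S}$, so both honest bounds even improve on those based on $\widehat F^{\rm L}$.

**Extreme ranks only.** Let $\mathcal R=\{1,k\}$ with $k\ge3$. Then $K^{\rm lo}=1/(\pi_1\beta_1w_1)$ and $K^{\rm up}=1/(\pi_k\beta_kw_k)$, so
$$1/K^{\rm lo}+1/K^{\rm up}=1/K^{\rm L}.$$
Here an optimal honest lower bound is very simple: apply $B_1^{-1}$ to the lower Clopper–Pearson bound for $F_1(x)$.

## IV. Exact Confidence Bands for Finite Samples

If all ranks are sampled, averaging simultaneous Kolmogorov–Smirnov bands for the $F_r$ gives an honest band of width $O(n^{-1/2})$, by (1). So suppose that some rank is missing. Let $\ell$ and $m$ be the smallest and largest such rank, $2\le\ell\le m\le k-1$.

**Construction.** With $H:=\sum_{r>m}B_r$, facts (1) and (2) give, for $x\le y$,
$$F(y)\le H^{-1}\Big(\sum_{r>m}F_r(y)\Big),\qquad F(y)-F(x)\ge\frac1k\sum_{r\in\mathcal R}\big(F_r(y)-F_r(x)\big).\tag{6}$$
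The first bound is poor in the left tail, where the top strata have few observations. The second carries information into that tail.

Put
$$s_n:=n^{-1/(2\ell+m-1)},\qquad \lambda:=s_n^{m+1},\qquad q(p):=\max(p,\lambda)^{2/3}.$$
Each $F_r$ is continuous by (1), so the distribution of
$$W_n:=\max_{r\in\mathcal R}\sup_x\frac{|\widehat F_r(x)-F_r(x)|}{q(F_r(x))}$$
depends only on the stratum sizes. Let $\kappa_n$ be its $(1-\alpha)$-quantile, which can be simulated. Let $\underline F_r(x)$ and $\overline F_r(x)$ be the smallest and largest $p\in[0,1]$ with $|\widehat F_r(x)-p|\le\kappa_nq(p)$. By (6),
$$U_n(x):=\min_{y\ge x}\Big\{H^{-1}\Big(\sum_{r>m}\overline F_r(y)\Big)-\frac1k\sum_{r\in\mathcal R}\big(\underline F_r(y)-\overline F_r(x)\big)^+\Big\}$$
satisfies $F\le U_n$ whenever $W_n\le\kappa_n$. Thus $U_n$ is an honest upper band for every $n$.

**Theorem 4** (Optimal honest bands). *For $2\le\ell\le m\le k-1$ as above, let*
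$$\delta_n(\varepsilon):=n^{-\ell/(2\ell+m-1)}+\varepsilon^{\ell/(\ell+m)} .$$
*For each $\eta>0$ there are constants $c,C>0$ such that the following holds for all sufficiently large $n$, all $\varepsilon\in[0,1]$ and all continuous $F$.*

*(a) For every rule $Q$ with $e(F,Q)\le\varepsilon$,*
$$\mathbb P\Big(\sup_x\,(U_n-F)(x)\le C\delta_n(\varepsilon)\Big)\ge1-\eta .$$

*(b) There is a rule $Q$ with $e(F,Q)\le\varepsilon$ under which every honest upper band $U$ satisfies*
$$\mathbb P\Big(\sup_x\,(U-F)(x)\ge c\,\delta_n(\varepsilon)\Big)\ge1-\alpha-\eta .$$

*For lower bands, replace $(\ell,m)$ with $(k+1-m,\,k+1-\ell)$.*

The band $U_n$ does not involve $\varepsilon$, so it adapts to the quality of the ranking. The case $\varepsilon=0$ is perfect ranking. For $\mathcal R=\{1,k\}$ the optimal rate is then $n^{-2/(k+2)}$ on both sides. In general
$$\frac{2}{k+2}\le\frac{\ell}{2\ell+m-1}\le\frac25 .$$
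So a single empty stratum rules out honest root-$n$ bands, although honest root-$n$ bounds exist at every point with $0<F(x)<1$.

## Appendix: Proofs

When constructing alternatives we may take $F$ uniform on $[0,1]$. Indeed, applying the strictly increasing map $F^{-1}$ to all units turns a pair $(G,Q)$ on $[0,1]$ into one with c.d.f. $G\circ F$, stratum c.d.f.s $G_r\circ F$ and the same error probability.

### A.1 Ranking rules with a prescribed effect

Let $G$ be an absolutely continuous c.d.f. on $[0,1]$. For $i<j$, the pair $(Y_i,Y_j)$ has density
$$g_{ij}(x,y)=C_{ij}\,G(x)^{i-1}(G(y)-G(x))^{j-i-1}(1-G(y))^{k-j}G'(x)G'(y),\qquad x<y.$$
A *bump* on $[a,b]$ is a function which equals $(u-a)(b-u)\rho(u)$ there and vanishes elsewhere, where the *profile* $\rho$ is positive and continuously differentiable on $[a,b]$.

**Lemma 2.** *(a) Given functions $0\le\mu_{ij}\le g_{ij}/k^2$ for $i<j$, let $D_{ij}(u):=\iint_{x\le u<y}\mu_{ij}$. There is a rule $Q$ with $e(G,Q)=\sum_{i<j}\iint_{x<y}\mu_{ij}$ and*
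$$G_r=B_r(G)-\sum_{j>r}D_{rj}+\sum_{i<r}D_{ir}.$$

*(b) A bump with $|\rho'|\le A\rho/(b-a)$ can be written as $\iint_{x\le u<y}\mu$, where $\mu$ vanishes outside $[a,b]^2$ and $0\le\mu\le C_A\max\rho$.*

*Proof.* (a) Let $\sigma$ be the transposition of $i$ and $j$ with conditional probability $(\mu_{ij}/g_{ij})(Y_i,Y_j)$, and the identity otherwise. This transposition changes the indicators $1_{[Y_{\sigma(r)}\le u]}$ only if $Y_i\le u<Y_j$. It then lowers the $i$-th and raises the $j$-th.

(b) With $\gamma:=A/(b-a)$, the bump is the product of
$$f_1(u):=(u-a)\rho(u)e^{\gamma(u-a)},\qquad f_2(u):=(b-u)e^{-\gamma(u-a)}.$$
Here $f_1(a)=f_2(b)=0$, $\;0\le f_1'\le(1+2A)e^A\rho$ and $0\le-f_2'\le1+A$. Take $\mu(x,y):=-f_1'(x)f_2'(y)$. ∎

We say that such a rule *has swaps* $D_{ij}$.

**Proof of Theorem 1.** (a) By (2), $B_1(F)=G_1\le B_1(G)$ and $B_k(F)=G_k\ge B_k(G)$. Hence $F\le G\le F$.

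(b) By reflection it suffices to treat $k\notin\mathcal R$. Choose $0<a<F(x)<b<1$. Let $G(u):=u+\theta(u-a)(b-u)$ on $[a,b]$ and $G(u):=u$ elsewhere. For small $\theta>0$, $\Delta_r:=B_r(G)-B_r$ is a bump with profile
$$\rho_r(u)=\theta\int_0^1\beta_r\big(u+v(G(u)-u)\big)\,dv .\tag{7}$$
As $\theta\downarrow0$ we have $\rho_r=O(\theta)$ and $\rho_r'/\rho_r=O(1)$, while $g_{j,j+1}$ stays bounded away from zero on $\{a<x<y<b\}$. So for small $\theta$, Lemma 2 gives a rule with swaps $D_{j,j+1}=\sum_{r\le j}\Delta_r$, $j<k$. It has $G_r=B_r$ for all $r<k$. ∎

### A.2 Duality

Fix $t\in(0,1)$. Let $\mathcal H$ be the Hilbert space of tuples $\Delta=(\Delta_r)_{r\in\mathcal R}$ of absolutely continuous functions on $[0,1]$ which vanish at $0$ and $1$ and satisfy
$$\|\Delta\|^2:=\sum_{r\in\mathcal R}\pi_r\int_0^1(\Delta_r')^2/\beta_r<\infty .$$
For $c\in\mathbb R^k$ vanishing outside $\mathcal R$, let $\Lambda_{s,c}:=\big(\pi_r^{-1}c_rK(B_r(s),B_r(\cdot))\big)_{r\in\mathcal R}$. Then
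$$\langle\Lambda_{s,c},\Delta\rangle=\sum_{r\in\mathcal R}c_r\Delta_r(s).$$
Consequently $\Lambda(\mathbf c):=\sum_j\Lambda_{s_j,c^j}$ has squared norm $V(\mathbf c)$. The set $\mathcal W$ of all $\Lambda(\mathbf c)$ is nonempty and convex.

Call $\Delta\in\mathcal H$ *feasible* if
$$\Delta_r=\beta_rh+D_r-D_{r-1}\qquad(r\in\mathcal R),$$
where $h,D_1,\dots,D_{k-1}$ belong to the Sobolev space $H^1_{\rm loc}(0,1)$, $\;D_0=D_k=0$, $\;D_j\ge0$ and $h(t)\ge1$.

**Lemma 3.** *One has $K^{\rm lo}(t)>0$, and the minimum of $\|\Delta\|^2$ over feasible $\Delta$ is $1/K^{\rm lo}(t)$.*

**Proof of Lemma 3 and Theorem 3(a,b).** For feasible $\Delta$ and non-increasing $c$, summation by parts gives
$$\langle\Lambda_{s,c},\Delta\rangle=h(s)\sum_rc_r\beta_r(s)+\sum_{j<k}(c_j-c_{j+1})D_j(s)\ge h(s)\sum_rc_r\beta_r(s).$$
Thus $\langle\Lambda,\Delta\rangle\ge1$ for all $\Lambda\in\mathcal W$, and so
$$K^{\rm lo}(t)\,\|\Delta\|^2\ge1.\tag{8}$$
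Feasible elements exist: take $D_j=0$ and a smooth $h$ with compact support and $h(t)=1$. Hence $K^{\rm lo}(t)>0$.

*The isotonic fit.* Let $\mathcal C$ be the convex set of non-increasing $c\in\mathbb R^k$ with $c_r=0$ for $r\ge\ell$ and $\sum_rc_r\beta_r(t)=1$. Write $(a,b)_v:=\sum_{r<\ell}v_r(t)a_rb_r$, and let $\bar c$ be the fit in Theorem 3(a). Since $\bar c$ is the projection of $\pi w$ onto a convex cone, every $c\in\mathcal C$ satisfies
$$1=(c,\pi w)_v\le(c,\bar c)_v\le\|c\|_v\|\bar c\|_v .$$
On a block $I$, the fit equals the weighted mean $\sum_I\beta_r/\sum_Iv_r>0$. Therefore $c^*:=\bar c/\|\bar c\|_v^2$, extended by zeros, lies in $\mathcal C$ and minimizes $\|\Lambda_{t,c}\|^2=\|c\|_v^2$. The minimum $V^*$ is the reciprocal of the right side of (4).

*No empty stratum.* Here $K_0^{\rm lo}(t)=V^*$ by definition. Let $\Lambda^*$ be the element of minimal norm in the closure of $\mathcal W$, and put $\Delta:=\Lambda^*/K^{\rm lo}(t)$. Then $\|\Delta\|^2=1/K^{\rm lo}(t)$, and $\langle\Lambda,\Delta\rangle\ge1$ on $\mathcal W$.

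The stratified system, with $J=0$ and $c^0\equiv1/k$, shows that $h:=k^{-1}\sum_r\Delta_r$ has $h(t)\ge1$. To this system we may add, at any point $s$, arbitrarily large multiples of the vector
$$c_r=1_{[r\le j]}-k^{-1}\sum_{i\le j}\beta_i(s).\tag{9}$$
Hence $D_j(s):=\sum_{r\le j}(\Delta_r-\beta_rh)(s)=\langle\Lambda_{s,c},\Delta\rangle\ge0$, and $\Delta$ is feasible.

*Some empty stratum.* Let $\Delta:=\Lambda_{t,c^*}/V^*$. Its components are nonnegative and vanish for $r>\ell$. Define
$$h:=\min_{j<\ell}\frac{\sum_{r\le j}\Delta_r}{\sum_{r\le j}\beta_r}\ge0,\qquad 
D_j:=\begin{cases}\sum_{r\le j}(\Delta_r-\beta_rh),&j<\ell,\\ h\sum_{r>j}\beta_r,&j\ge\ell.\end{cases}$$
Then $D_j\ge0$, and $\Delta_r=\beta_rh+D_r-D_{r-1}$ for $r\in\mathcal R$. By optimality of $c^*$, we have $\langle\Lambda_{t,c},\Delta\rangle\ge1$ for $c\in\mathcal C$. Taking $c_r\propto1_{[r\le j]}$ gives $h(t)\ge1$. So $\Delta$ is feasible with $\|\Delta\|^2=1/V^*$. By (8),
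$$V^*\le K^{\rm lo}(t)\le K_0^{\rm lo}(t)\le V^*. \qquad ∎$$

**Proof of Theorem 3(c) and of (5).** The stratified system gives an element $\Lambda^{\rm S}$ with squared norm $K^{\rm S}(t)$, and it is admissible on both sides. This proves the two inequalities.

The set $\mathcal W-\Lambda^{\rm S}$ is the convex cone generated by all $\Lambda_{s,c}$ with $c$ non-increasing and $\sum_rc_r\beta_r(s)=0$. Hence $K^{\rm lo}(t)=K^{\rm S}(t)$ if and only if
$$\sum_rc_r\Lambda_r^{\rm S}(s)\ge0\quad\text{for all such }(s,c).\tag{10}$$
Likewise, $K^{\rm up}(t)=K^{\rm S}(t)$ is equivalent to the reverse inequalities.

If both hold, the vectors (9) show that $\Lambda^{\rm S}_r/\beta_r$ does not depend on $r$. On $(0,t)$, the function $\Lambda_r^{\rm S}$ is a positive multiple of $B_r$. So $kB_1/\beta_1=(1-s)^{1-k}-(1-s)$ would be proportional to $kB_k/\beta_k=s$ there. This is impossible, since the former is strictly convex.

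For $k=2$, condition (10) says that the ratio of $\Lambda_1^{\rm S}/\beta_1$ to $\Lambda_2^{\rm S}/\beta_2$ is at least one. This ratio equals
$$\frac{\pi_2(1-t)(2-s)}{\pi_1(1+t)(1-s)}\quad(s\le t),\qquad\frac{\pi_2(2-t)s}{\pi_1t(1+s)}\quad(s\ge t).$$
It increases in $s$, and its limit as $s\downarrow0$ gives (5). ∎

### A.3 Proof of Theorem 2

**Part (a).** We first regularize the optimal $\Delta$ of Lemma 3. Let $\chi_\eta$ be the piecewise linear function which is $1$ on $[2\eta,1-2\eta]$ and $0$ outside $[\eta,1-\eta]$. For small $\eta$, $\chi_\eta\Delta$ is feasible. Near zero,
$$\Delta_r(u)^2\le B_r(u)\int_0^u(\Delta'_r)^2/\beta_r\quad\text{and}\quad B_r(u)/\beta_r(u)=O(u).$$
Hence $\eta^{-2}\int_\eta^{2\eta}\Delta_r^2/\beta_r\to0$. The same argument applies near one, so $\chi_\eta\Delta\to\Delta$ in $\mathcal H$.

Next mollify $\chi_\eta h$ and $\chi_\eta D_j$, and choose $[a,b]\subset(0,1)$ containing all supports in its interior. Add a small positive multiple of $(u-a)(b-u)1_{[a,b]}(u)$ to each $D_j$, $1\le j<k$. Finally multiply everything by a factor slightly larger than one.

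For any $d>K^{\rm lo}(t)^{-1/2}$, this yields a feasible $\Delta$ with $\|\Delta\|<d$. Its function $h$ is smooth, supported in $(a,b)$ and has $h(t)>1$, and its $D_j$ are bumps on $[a,b]$.

Let $G_n(u):=u-zn^{-1/2}h(u)$. For large $n$ this is a c.d.f., and Lemma 2 gives a rule $Q_n$ with swaps $D_{j,j+1}=zn^{-1/2}D_j$. For $r\in\mathcal R$, the resulting stratum densities satisfy
$$G_{n,r}'/\beta_r=1-zn^{-1/2}\Delta_r'/\beta_r+O(n^{-1})$$
uniformly, with $\Delta_r'/\beta_r$ bounded. So under the perfectly ranked uniform distribution, the log-likelihood ratio is asymptotically $\mathcal N(-z^2\|\Delta\|^2/2,\;z^2\|\Delta\|^2)$.

By honesty, the event $\{a_n>G_n(t)\}$ has probability at most $\alpha$ under $(G_n,Q_n)$. It contains $\{\sqrt n(t-a_n)\le z\}$ because $h(t)>1$. The Neyman–Pearson lemma therefore bounds the limit superior in question by $\Phi(zd-z_\alpha)$. Now let $d\downarrow K^{\rm lo}(t)^{-1/2}$.

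**Part (b): construction.** The aim of combining a finite-sample level with asymptotic efficiency follows Romano and Wolf (2000).

Set aside $\lceil N_r^{3/4}\rceil$ observations from each stratum as a pilot sample, and let $\widetilde F$ be their moment estimator. That is, $\sum_r\tilde\pi_rB_r(\widetilde F)$ is their pooled empirical c.d.f., where $\tilde\pi_r$ are the pilot proportions. Put $\tilde t:=\widetilde F(x)$, replaced by $1/2$ if it equals $0$ or $1$.

Among the weight systems at $\tilde t$ with $|\mathbf c|\le\log n$, choose one which minimizes $V$ up to $1/n$. This choice is measurable because $\tilde t$ takes finitely many values. Let $x_j:=\min\{y:\widetilde F(y)\ge s_j\}$ for $j\ge1$. Compute $T$ as in (3), with $\tilde t$ in place of $t$, from the remaining $N_r'$ observations per stratum.

Given the pilot sample, $T$ has variance
$$\tau^2=\sum_{r\in\mathcal R}\operatorname{Var}_{F_r}(\psi_r)/N_r',\qquad\psi_r(y):=\sum_jc_r^j1_{[y\le x_j]} .$$
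Let $\hat\tau^2$ be its unbiased estimator based on the sample variances. With $N:=\min_{r\in\mathcal R}N_r'$ put
$$\eta_n:=\frac{k(\log n)^4n^{12/5}}{N^3}+\frac{n^{-1/5}}{z_\alpha^2}+\frac{n^{7/10}\log n}{N},$$
so that $\eta_n\to0$, and define
$$a_n:=T-z_{\alpha-\eta_n}\sqrt{\hat\tau^2+2n^{-6/5}}.$$
If $N<3$, $\eta_n\ge\alpha$, or no such weight system exists, put $a_n:=0$.

**Honesty.** Condition on the pilot sample and let $(F,Q)$ be arbitrary. By Lemma 1, $\mathbb ET\le F(x)$. The range of each $\psi_r$ has length at most $\log n$, so $\operatorname{Var}(\hat\tau^2)\le k(\log n)^4/N^3$. By Chebyshev's inequality,
$$\hat\tau^2+2n^{-6/5}\ge\tau^2+n^{-6/5}$$
except with probability at most the first term of $\eta_n$.

It remains to bound the probability that $T-\mathbb ET>z_{\alpha-\eta_n}(\tau^2+n^{-6/5})^{1/2}$. If $\tau\le n^{-7/10}$, Chebyshev's inequality bounds it by the second term of $\eta_n$. Otherwise we use the Berry–Esseen inequality for independent summands, whose constant is less than one. It gives the bound $\alpha-\eta_n+(\log n)/(N\tau)$, and the last summand is at most the third term of $\eta_n$. In both cases $\mathbb P(a_n>F(x))\le\alpha$.

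**Limit distribution.** Assume perfect ranking. Since $1,k\in\mathcal R$, the derivative $\sum_r\tilde\pi_r\beta_r$ is bounded away from zero. Thus $\|\widetilde F-F\|_\infty=O_p(n^{-3/8})$, and $\max_j|F(x_j)-s_j|$ is of the same order. Lemma 1 shows that the conditional bias of $T$ is $O_p(n^{-3/4}\log n)$. Lipschitz continuity of $K$ and $B_r$ gives
$$n\tau^2=(1+o(1))V(\mathbf c)+o_p(1).$$

Now move the base point of a system with $|\mathbf c|\le\log n$ between $\tilde t$ and $t$, and renormalize $c^0$. This changes $V$ by $O_p(n^{-3/8}(\log n)^3)$, uniformly over such systems. Applied to the chosen system, it gives $V(\mathbf c)\ge K^{\rm lo}(t)-o_p(1)$. Applied to any fixed system $\mathbf c'$ at $t$, it gives $V(\mathbf c)\le V(\mathbf c')+o_p(1)$.

So $n\tau^2$ and $n\hat\tau^2$ tend in probability to $K^{\rm lo}(t)>0$. The Berry–Esseen inequality yields $\sqrt n(T-t)\to_{\mathcal L}\mathcal N(0,K^{\rm lo}(t))$, and the assertion follows. ∎

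*Remark.* Under a fixed imperfect rule, $a_n$ remains honest but may be inconsistent. If no stratum is empty, this can be avoided. Switch to the stratified system whenever the pilot stratum c.d.f.s satisfy $\max_r\|\widetilde F_r-B_r(\widetilde F)\|_\infty>n^{-1/4}$. Honesty is unaffected. The probability of switching tends to zero under perfect ranking, and by (1) it tends to one if $F_r\not\equiv B_r(F)$ for some $r$.

### A.4 Proof of Theorem 4

Constants below do not depend on $n,\varepsilon,F,Q$.

**Part (a).** The empirical c.d.f. $\widehat B$ of $N$ uniform variables satisfies
$$\mathbb E\sup_{p\le v}(\widehat B(p)-p)^2\le Cv/N .$$
This follows from Doob's inequality for the martingale $(\widehat B(p)-p)/(1-p)$ on $[0,1/2]$ and from symmetry. Splitting $[0,1]$ at the points $2^j\lambda$ gives
$$\mathbb EW_n^2\le Cn^{-1}\sum_{j\ge0}(2^j\lambda)^{-1/3}\le C'\omega^2,\qquad\omega:=n^{-1/2}\lambda^{-1/6}=s_n^{\ell+(m-2)/3}.$$
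Choose $A$ such that $\kappa_n\le A\omega$ and $\mathbb P(W_n\le A\omega)\ge1-\eta$. We work on the latter event.

For $p=\underline F_r(x)$ or $p=\overline F_r(x)$ we have
$$|p-F_r(x)|\le A\omega\big(q(p)+q(F_r(x))\big).$$
Moreover $q(p)\le\lambda^{-1/3}\max(p,\lambda)$ and $\omega\lambda^{-1/3}=s_n^{\ell-1}\to0$. So for large $n$ we get $\max(p,\lambda)\le2\max(F_r(x),\lambda)$. With (1), this implies
$$|p-B_r(F(x))|\le\varepsilon+3A\omega\,q(F_r(x)).\tag{11}$$

Let $s:=\max(s_n,\varepsilon^{1/(\ell+m)})$, so that $s^\ell\le\delta_n(\varepsilon)$. Since $U_n\le1$, we may assume $s<1$. Given $x$, put $t:=F(x)$ and choose $y\ge x$ with $F(y)=v:=\max(t,s)$.

For $r>m$, both $\lambda$ and $F_r(y)\le B_r(v)+\varepsilon$ are at most $Cv^{m+1}$. Also
$$H'(u)=k\,\mathbb P(\mathrm{Bin}(k-1,u)\ge m)\ge ku^m .$$
Hence (11) gives
$$H^{-1}\Big(\sum_{r>m}\overline F_r(y)\Big)\le v+\varepsilon v^{-m}+C\omega v^{(2-m)/3}\le v+C's^\ell,$$
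where the last step uses $m\ge2$ and $v\ge s\ge s_n$.

For every $r\in\mathcal R$, the right side of (11) is at most $Cs^\ell$. As $\sum_{r=1}^kB_r(u)=ku$, we obtain
$$U_n(x)\le t+\frac1k\sum_{r\notin\mathcal R}\big(B_r(v)-B_r(t)\big)+Cs^\ell .$$
The middle term vanishes if $t\ge s$. Otherwise it is at most $B_\ell(s)\le Cs^\ell$. This proves (a).

**Part (b): the alternative.** Let $0<s\le1/8$, and let $\theta\in(0,1/2]$ be a small constant depending only on $k$. Put
$$G(u):=u+\theta s^{\ell-2}(u-s)(2s-u)\,1_{[s,2s]}(u).$$
Then $|G'-1|\le1/2$, and $G(3s/2)-3s/2=\theta s^\ell/4$. As in (7), $\Delta_r:=B_r(G)-B_r$ is a bump on $[s,2s]$. On this interval $\beta_r\asymp s^{r-1}$ and $|\beta_r'|\le C\beta_r/s$. Consequently
$$\rho_r\le C\theta s^{\ell+r-3},\qquad|\rho_r'|\le C\rho_r/s,\qquad|\Delta_r'|\le C\theta s^{\ell+r-2},\tag{12}$$
with $C$ depending only on $k$. We hide the perturbation from all sampled ranks below $m$ by two kinds of swaps.

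- For $j<\ell$, let $D_{j,j+1}:=\sum_{r\le j}\Delta_r$. Lemma 2(b) represents this function with $\mu_{j,j+1}\le C\theta s^{\ell-2}$. On its support, $g_{j,j+1}\ge cs^{j-1}\ge cs^{\ell-2}$.

- For $\ell<r<m$, let
$$\mu_{rm}(x,y):=4\Delta_r'(x)^+\,1_{[1/2,3/4]}(y),\qquad\mu_{\ell r}(x,y):=4\Delta_r'(x)^-\,1_{[1/2,3/4]}(y).$$
Then $D_{rm}-D_{\ell r}=\Delta_r$. Both functions are at most $C\theta s^{r-1}$, while $g_{rm},g_{\ell r}\ge cs^{r-1}$ on $(s,2s)\times[1/2,3/4]$.

For small $\theta$, Lemma 2(a) therefore provides a rule $Q'$ such that, for $r\in\mathcal R$,
$$G_r=B_r\quad(r<m),\qquad G_r=B_r+\Delta_r\quad(r>m).\tag{13}$$
Under $(G,Q')$, any honest band $U$ satisfies, with probability at least $1-\alpha$,
$$U(3s/2)-3s/2\ge\theta s^\ell/4.\tag{14}$$

**The first term of $\delta_n(\varepsilon)$.** For $r>m$, (12) gives
$$\chi^2(G_r,B_r)=\int(\Delta_r')^2/\beta_r\le Cs^{2\ell+r-2}\le Cs^{2\ell+m-1}.$$
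Take $s=c_0s_n$ with $c_0$ small. By Pinsker's inequality, the law of the data under $(G,Q')$ is within total variation distance $\eta$ of its law under the perfectly ranked uniform distribution. So under the latter, (14) holds with probability at least $1-\alpha-\eta$.

**The second term.** Equip the uniform distribution with the swaps $D_{j,j+1}:=\sum_{r>j}\Delta_r$ for $m\le j<k$. By (12), they require $\mu_{j,j+1}\le C\theta s^{\ell+j-2}$, while $g_{j,j+1}\ge cs^{j-1}$. So they are admissible for small $\theta$.

The resulting rule $Q$ has error probability at most $Cs^{\ell+m}$. Its sampled strata have exactly the c.d.f.s (13). For $\varepsilon>0$ take $s=c_0\varepsilon^{1/(\ell+m)}$ with $c_0$ small. Then $e(F,Q)\le\varepsilon$, and (14) holds with probability at least $1-\alpha$.

Choosing the construction that belongs to the larger term of $\delta_n(\varepsilon)$ proves (b). ∎
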